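# The final gradient of the generalized optimized gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized optimized gradient method (GOGM) of Kim and Fessler is a family of accelerated methods indexed by a schedule of weights. Its known gradient bound concerns the best iterate. This paper asks what the schedule guarantees at the last iterate, and answers with one explicit number $\Gamma$, a maximum over the tails of the schedule. For every accelerated schedule, the worst-case final gradient norm has order $LR\,\Gamma$ in each fixed dimension, with asymptotic constant one in dimension one. In unrestricted dimension it can be larger by a factor of order $\sqrt{\log N}$ and no more, and this factor is absent for monotone schedules. In particular, the final gradient of OGM-OG has the exact rate $N^{-4/3}$, so the rate $N^{-3/2}$ that Kim and Fessler left open does not hold. The best final gradient in the whole family is $(\frac{3\sqrt3}{2}+o(1))LR\,N^{-3/2}$.

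## 1 Introduction

Accelerated methods for smooth convex minimization, such as the fast gradient method (FGM) [12] and the optimized gradient method (OGM) [4, 8], were designed to decrease the cost function. In dual problems the gradient matters as well, since it measures primal infeasibility. For this reason Kim and Fessler [9] placed OGM in a family, GOGM, with weights satisfying $t_i^2\le T_i:=t_0+\dots+t_i$. For an $L$-Lipschitz gradient and initial distance $R$, they proved
$$\min_{0\le i\le N}\|\nabla f(x_i)\|\le \frac{LR}{2\sqrt{\sum_{i=0}^N (T_i-t_i^2)}}. \tag{1.1}$$
Optimizing this bound led them to OGM-OG, whose smallest gradient is $O(N^{-3/2})$.

The bound (1.1) does not say which iterate is good. For the final gradient of OGM-OG, [9] proves $O(1/N)$, observes an empirical rate $N^{-1.3}$, and leaves open whether $O(N^{-3/2})$ holds. This paper asks the underlying question. *Which feature of a schedule determines its worst-case final gradient, and can that worst case already be seen in low dimension?*

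The answer uses the total weight and the total slack of the last $m$ iterations:
$$U_m=\sum_{i=N+1-m}^N t_i,\qquad S_m=\sum_{i=N+1-m}^N (T_i-t_i^2),\qquad \Gamma=\max_{1\le m\le N+1}\frac{U_m}{U_m^2+S_m}. \tag{1.2}$$
Let $\mathcal B_d$ be the worst case of $\|\nabla f(x_N)\|/(LR)$ in dimension $d$. For every schedule with $T_N\ge25(N+1)$, we prove
$$\Big(1-\frac{4N}{T_N}\Big)\Gamma\le\mathcal B_1\le\Gamma,\qquad \mathcal B_1\le\mathcal B_d\le\min\{C_d,\;C\sqrt{\log N}\}\,\Gamma ,$$
where $C$ is absolute and $C_d$ depends only on $d$. We show that the factor $\sqrt{\log N}$ is attained by some schedules, and that it can be dropped when $t_i/T_i$ is nonincreasing. We then use these bounds to settle the rate of OGM-OG and to optimize the final gradient over the family.

The closest earlier results concern single methods or other criteria. The performance estimation problem (PEP) [4, 17] computes the large-dimensional worst case numerically, for one method and one $N$ at a time. Du [5] showed that the smallest-gradient bound of [9] for FGM is attained. Vernimmen and Glineur [18] study the limits of horizon-free methods for the final gradient. The optimal rate over all first-order methods is $N^{-2}$, reached by running OGM-G [10] after an accelerated method [14]. Our results imply that no GOGM schedule reaches that rate.

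The dependence on dimension found here has an analogue for the function value of the subgradient method. There the last iterate loses a logarithmic factor in high dimension [7, 16] but not in fixed dimension [2].

Sec. 2 defines the problem and the methods, and Sec. 3 reviews the tools. Sec. 4 treats dimension one and Sec. 5 higher dimensions. Sec. 6 analyzes OGM-OG and optimizes the schedule. Secs. 7 and 8 discuss the results and conclude.

## 2 Smooth convex problem and GOGM

### 2.1 Smooth convex problem

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, starting from a point $x_0$ within distance $R$ of a minimizer $x_*$. By translation and scaling we take $L=R=1$, $x_*=0$ and $f(x_*)=0$.

### 2.2 The GOGM family

A *schedule* is a sequence $t_0>0$, $t_1,\dots,t_N\ge0$ with $t_i^2\le T_i$ for all $i$, where $N\ge1$. Put $T_{-1}=0$ and $\tau_i=t_i/T_i$.

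> **Algorithm GOGM**
>
> Input: $f$ and $y_0=z_0=x_0$.
>
> For $i=0,\dots,N$:
> $$x_i=y_i+\tau_i(z_i-y_i),\quad g_i=\nabla f(x_i),\quad y_{i+1}=x_i-g_i,\quad z_{i+1}=z_i-2t_ig_i.$$

This is GOGM2′ of [9], except that we also allow $t_0<1$ and zero weights. Let $\theta_0=1$ and $\theta_i=(1+\sqrt{1+4\theta_{i-1}^2})/2$. Then $\theta_i^2=\sum_{l\le i}\theta_l$, $\theta_i\ge(i+2)/2$ and $\theta_i\sim i/2$. The family contains the following methods.

- The gradient method (GM) has $t_i=1/2$, for which $x_i=y_i=z_i$.
- FGM has $t_i=\theta_i/2$.
- OGM has $t_i=\theta_i$ for $i<N$ and $t_N=(1+\sqrt{1+8\theta_{N-1}^2})/4$.
- OGM-$a$ has $t_i=(i+a)/a$ with $a\ge2$.
- OGM-$m$ has the $m$-step OGM schedule followed by zeros, which produce GM steps.
- OGM-OG has $t_i=\theta_i$ for $i<\lfloor N/2\rfloor$, and $t_i=(N+1-i)/2$ afterwards.

Write $\mathcal B_d$ for the supremum of $\|g_N\|$ over all problems in $\mathbb R^d$. It is nondecreasing in $d$. We call a schedule *accelerated* if $T_N\ge25(N+1)$. The cost bound of GOGM is $1/(4T_N)$, so this asks only for a constant-factor improvement over GM.

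We abbreviate $T=T_N$, $Q_m=U_m^2+S_m$ and $\gamma_m=U_m/Q_m$, so that $\Gamma=\max_m\gamma_m$.

## 3 Review of the worst-case analysis of GOGM

### 3.1 Basic inequalities

Let $Px=x-\nabla f(x)$ and $\varphi(x)=f(x)-\frac12\|\nabla f(x)\|^2$. The standard inequality [11, Thm. 2.1.5]
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|\nabla f(x')-\nabla f(x)\|^2$$
can be rewritten as
$$\varphi(x')\ge\varphi(x)+\langle\nabla f(x),Px'-Px\rangle. \tag{3.1}$$
It implies
$$0\le\varphi(x)\le\langle\nabla f(x),Px\rangle,\qquad \langle\nabla f(x')-\nabla f(x),Px'-Px\rangle\ge0. \tag{3.2}$$
Hence $P$ is nonexpansive and $\|\nabla f(Px)\|\le\|\nabla f(x)\|$. By (3.1) we also have $\varphi(x)-\varphi(Px)\ge\|\nabla f(Px)\|^2$, so
$$\ell\,\|\nabla f(P^\ell x)\|^2\le\varphi(x)\qquad(\ell\ge1). \tag{3.3}$$

The GOGM updates give
$$T_iy_{i+1}-T_{i-1}y_i=t_iz_i-T_ig_i. \tag{3.4}$$
The next lemma is the analysis of [9] in potential form (compare [15]), with an arbitrary reference point.

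**Lemma 1.** *For every $w\in\mathbb R^d$ and $0\le k\le N$,*
$$4T_k\big(\varphi(x_k)-\varphi(w)\big)+\|z_{k+1}-Pw\|^2+4\sum_{i=0}^k(T_i-t_i^2)\|g_i\|^2\le\|x_0-Pw\|^2. \tag{3.5}$$

*Proof.* Apply (3.1) at $x=x_i$ with $x'=x_{i-1}$ and with $x'=w$, using the weights $T_{i-1}$ and $t_i$. By (3.4),
$$T_i\big(\varphi(x_i)-\varphi(w)\big)-T_{i-1}\big(\varphi(x_{i-1})-\varphi(w)\big)\le t_i\langle g_i,z_i-Pw\rangle-T_i\|g_i\|^2 .$$
Multiply by four, add the identity
$$\|z_{i+1}-Pw\|^2-\|z_i-Pw\|^2=-4t_i\langle g_i,z_i-Pw\rangle+4t_i^2\|g_i\|^2,$$
and sum over $i$. ∎

Taking $w=0$ gives (1.1), as well as $\varphi(x_k)\le1/(4T_k)$ and $\|z_k\|\le1$. By induction, all $x_i$ and $y_i$ lie in the unit ball too. Put $v_i=z_i-y_i$ and $p_i=\tau_iv_i$. Then
$$x_{i+1}=Px_i+p_{i+1},\qquad \|v_i\|\le2,\qquad v_{i+1}-v_i=-\tau_iv_i+(1-2t_i)g_i. \tag{3.6}$$
Adding $4(T-t_N^2)\|g_N\|^2\le1-\|z_{N+1}\|^2$ and $4t_N^2\|g_N\|^2\le(1+\|z_{N+1}\|)^2$ yields
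$$\|g_N\|\le T^{-1/2}. \tag{3.7}$$
This bound is of order $1/N$ at best.

### 3.2 Constructing worst-case functions

Our lower bounds prescribe the gradients first and recover the function afterwards, as in [17].

**Lemma 2.** *Run the GOGM updates with prescribed vectors $g_0,\dots,g_N$. Suppose that a convex function $H:\mathbb R^d\to\mathbb R$ is minimized at $0$ and that $g_i\in\partial H(y_{i+1})$ for all $i$. Then this is the run of GOGM on a convex function with $1$-Lipschitz gradient and minimizer $0$.*

*Proof.* The Moreau envelope $f(x)=\min_y\{H(y)+\frac12\|x-y\|^2\}$ is convex, has a $1$-Lipschitz gradient, and has the same minimizers as $H$. It satisfies $\nabla f(y+g)=g$ whenever $g\in\partial H(y)$, and $x_i=y_{i+1}+g_i$. ∎

## 4 The worst-case final gradient in dimension one

### 4.1 An upper bound

Summing (3.4) over the last $m$ indices, with $n=N+1-m$, gives
$$Ty_{N+1}=T_{n-1}y_n+U_mz_n-\sum_{i=n}^N\big(T_i+2t_i(T-T_i)\big)g_i. \tag{4.1}$$
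The weights in the last sum are positive. They add up to $Q_m$, because $\sum_{i\ge n}2t_i(T-T_i)=U_m^2-\sum_{i\ge n}t_i^2$.

**Proposition 1.** *Every schedule satisfies $\mathcal B_1\le\Gamma$.*

*Proof.* By symmetry assume $g_N>0$. Then $y_{N+1}\ge0$ by (3.2). Let $n$ be the smallest index such that $g_i\ge g_N$ for all $n\le i\le N$, and let $m=N+1-n$.

If $n\ge1$, then $g_{n-1}<g_N$, so $y_n\le y_{N+1}$ by (3.2). Thus $T_{n-1}y_n\le Ty_{N+1}$, and this also holds for $n=0$. Now (4.1) gives $Q_mg_N\le U_mz_n\le U_m$. ∎

### 4.2 A matching worst-case function

The worst case is a long gentle descent followed by a steep rise. For the descent, start at $x_0=-1$ with the constant gradient $-s$. Applying (4.1) to the schedule $t_0,\dots,t_k$ gives
$$y_{k+1}=-1+s\eta_k,\qquad \eta_k=T_k+\frac{\sigma_k}{T_k},\qquad \sigma_k=\sum_{i\le k}(T_i-t_i^2)\le(k+1)T_k. \tag{4.2}$$
Taking $s=1/(T+N+1)$ and $H(y)=\max\{-sy,0\}$ in Lemma 2 shows that every schedule satisfies
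$$\mathcal B_1\ge\frac1{T+N+1}. \tag{4.3}$$

The following lemma makes the descent reach the minimizer at a chosen time, with almost the largest possible momentum.

**Lemma 3.** *Let $1\le n\le N$ and $T_{n-1}\ge n$. Take $x_0=-1$ and $g_i=-s$ for $i<n$, where $s=1/\eta_{n-1}$. Then*
$$y_1,\dots,y_n\le0,\qquad y_n=0,\qquad 1-\frac{2n}{T_{n-1}}\le z_n\le1.$$

*Proof.* For $k<n$ we have $\sigma_k\le\sigma_{n-1}$ and $\sigma_k\le nT_k$, so
$$\eta_{n-1}-\eta_k\ge(T_{n-1}-T_k)\Big(1-\frac{\sigma_k}{T_kT_{n-1}}\Big)\ge0 .$$
This proves the claims on $y$. The claim on $z_n=-1+2T_{n-1}/\eta_{n-1}$ follows from $T_{n-1}\le\eta_{n-1}\le T_{n-1}+n$. ∎

For an accelerated schedule, put $B=\sqrt{(N+1)T}\le T/5$. The sums $U_m$ grow to $T$ in increments of at most $\sqrt T\le B$, so some $U_m$ lies in $[B,2B]$. Since $S_m\le B^2$, we obtain
$$\frac1\Gamma\le\frac{5B}{2}\le\frac T2. \tag{4.4}$$

**Theorem 1.** *Every accelerated schedule satisfies*
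$$\Big(1-\frac{4N}{T}\Big)\Gamma\le\mathcal B_1\le\Gamma.$$

*Proof.* By Prop. 1 only the lower bound remains. Choose $m$ with $\gamma_m=\Gamma$ and let $n=N+1-m$. Then $U_m\le1/\Gamma\le T/2$, so $n\ge1$ and $T_{n-1}\ge T/2\ge n$.

Use Lemma 3 for $i<n$. Set $\rho=z_n\ge1-4N/T$, and prescribe $g_i=\rho\Gamma$ for $i\ge n$. Identity (4.1) gives $y_{N+1}=0$.

For $n<k\le N$, apply (4.1) again with $m'=N+1-k$. Since $z_k\le\rho$,
$$T_{k-1}y_k=\rho\Gamma Q_{m'}-U_{m'}z_k\ge\rho\,(\Gamma Q_{m'}-U_{m'})\ge0 .$$
So Lemma 2 applies with $H(y)=\max\{-sy,\rho\Gamma y\}$, and $g_N=\rho\Gamma$. ∎

## 5 The worst-case final gradient in higher dimensions

The proof of Prop. 1 uses the order of the real line. This section instead uses (3.6) to view the end of the run as GM perturbed by the vectors $p_i$.

### 5.1 Upper bounds

The following lemma identifies a final stretch on which these perturbations have average size $O(\Gamma)$.

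**Lemma 4.** *For an accelerated schedule let $M=\lfloor1/(16\Gamma^2T)\rfloor$ and $U_0=0$. Then $M\le N$, $U_M\le T/16$, and $T_i\ge T/2$ for $i\ge N-M$. Moreover,*
$$\sum_{i=N+1-m}^N\tau_i\le4\Gamma m\qquad(1\le m\le M). \tag{5.1}$$

*Proof.* By (4.4), $M\le25(N+1)/64\le N$. We show $U_m\le2\Gamma Tm$ for $m\le M$ by induction. If $1\le m\le M$, then $\sqrt T\le1/(4\Gamma)$, so
$$U_m\le U_{m-1}+\sqrt T\le\frac1{8\Gamma}+\frac1{4\Gamma}<\frac1{2\Gamma}.$$
Hence $U_m\le\Gamma(U_m^2+mT)\le U_m/2+\Gamma Tm$, which completes the induction. In particular $U_M\le1/(8\Gamma)\le T/16$ by (4.4), and the remaining claims follow. ∎

The next theorem shows that $\Gamma$ gives the exact order in every fixed dimension, without any regularity of the schedule.

**Theorem 2.** *There are an absolute constant $C$ and constants $C_d$ depending only on $d$ such that every accelerated schedule satisfies*
$$\mathcal B_d\le\min\{C_d,\;C\sqrt{\log N}\}\,\Gamma .$$

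*Proof.* See Appendix A. ∎

For the schedules listed in Sec. 2.2, the ratio $\tau_i$ is nonincreasing. In this case the dimension affects only the constant.

**Theorem 3.** *There is an absolute constant $C$ such that every accelerated schedule with nonincreasing $\tau_i$ satisfies $\mathcal B_d\le C\,\Gamma$ for all $d$.*

*Proof.* See Appendix B. ∎

### 5.2 Tightness of the logarithmic factor

Oscillations of $\tau_i$ by a factor of two are enough to produce the logarithm.

**Theorem 4.** *For all large $N$ there is a schedule with $T\sim N^2/16$ and $\Gamma=\Theta(N^{-3/2})$ such that*
$$\mathcal B_d\ge c\,N^{-3/2}\sqrt{\log N}$$
*for some $d=O(\log N)$ and an absolute constant $c>0$.*

*Proof.* See Appendix C. ∎

For these methods the large-dimensional worst case, which is what PEP computes, exceeds the worst case in any fixed dimension by an unbounded factor.

## 6 OGM-OG and optimization of the schedule

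### 6.1 The final gradient of OGM-OG

Thms. 1 and 3 already determine the rate of OGM-OG. To obtain a small explicit constant, we adapt the suffix-averaging argument of Shamir and Zhang [16] to squared gradient norms.

**Lemma 5.** *For every schedule and $1\le m\le N+1$,*
$$\|g_N\|^2\le\frac1m\sum_{j=1}^m\|g_{N+1-j}\|^2+\sum_{j=1}^m\Big(\frac1j-\frac1m\Big)\|p_{N+1-j}\|^2 .$$

*Proof.* Let $1\le k\le N$ and $n=N-k$. By (3.1),
$$\langle g_n,y_{N+1}-y_{n+1}\rangle\le\varphi(x_N)-\varphi(x_n)\le\sum_{i>n}\langle g_i,y_{i+1}-y_i\rangle .$$
Since $y_{i+1}-y_i=p_i-g_i$, this gives
$$0\le\sum_{i>n}2\langle g_i-g_n,p_i-g_i\rangle\le\sum_{i>n}\big(\|g_n\|^2-\|g_i\|^2+\|p_i\|^2\big).$$
Thus the mean $A_k$ of the last $k$ squared gradient norms satisfies
$$A_k\le A_{k+1}+\frac1{k(k+1)}\sum_{j\le k}\|p_{N+1-j}\|^2.$$
Sum over $k<m$. ∎

**Theorem 5.** *For OGM-OG, $\mathcal B_1=(\frac43+o(1))N^{-4/3}$. Uniformly in $d$,*
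$$\big(\tfrac43-o(1)\big)N^{-4/3}\le\mathcal B_d\le\big(288^{1/6}+o(1)\big)N^{-4/3},$$
*where $288^{1/6}<2.57$.*

*Proof.* Let $K=N+1-\lfloor N/2\rfloor$. Then $T=\theta_{\lfloor N/2\rfloor-1}^2+K(K+1)/4\sim N^2/8$. For $m\le K$ we have $U_m=m(m+1)/4$ and $S_m=mT-\frac14\sum_{j\le m}(2j^2-j)$, so
$$\frac1{\gamma_m}=\frac{m(m+1)}4+\frac{4T}{m+1}-\frac{4m-1}6. \tag{6.1}$$
The minimum of (6.1) is $(\frac34+o(1))N^{4/3}$, attained at $m\sim N^{2/3}$. For $m>K$ we have $1/\gamma_m\ge U_K\ge N^2/16$. Thm. 1 now gives the value of $\mathcal B_1$.

For the upper bound take $m=\lfloor(3T/4)^{1/3}\rfloor$. On the last $m$ indices, both $T_i$ and $T_i-t_i^2$ equal $(1-o(1))T$. By Lemma 1 the squared gradient norms there sum to at most $(1+o(1))/(4T)$. By (3.6), $\|p_{N+1-j}\|\le(1+o(1))j/T$ for $j\le m$. Since $\sum_{j\le m}(j-j^2/m)=(m^2-1)/6$, Lemma 5 gives
$$\|g_N\|^2\le(1+o(1))\Big(\frac1{4Tm}+\frac{m^2}{6T^2}\Big)=\big(288^{1/3}+o(1)\big)N^{-8/3}.\qquad∎$$

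The exponent $4/3$ comes from the linear decay of the last weights. Other decay profiles give every exponent in $[1,3/2)$.

**Corollary 1.** *Fix $\alpha\ge0$. Suppose that $T=\Theta(N^2)$, that $\tau_i$ is nonincreasing, and that $t_{N+1-j}=\Theta(N(j/N)^\alpha)$ uniformly for $1\le j\le N/2$. Then, uniformly in $d$,*
$$\mathcal B_d=\Theta\big(N^{-(3\alpha+1)/(2\alpha+1)}\big).$$

*Proof.* We have $U_m^2\le Q_m\le U_m^2+mT$. The weights in (4.1) also give $Q_m\ge m(T-U_m)$. Thus $Q_m=\Theta(U_m^2+mN^2)$, and $\gamma_m$ has the order of $\min\{U_m/(mN^2),\,1/U_m\}$.

For $m\le N/2$ we have $U_m=\Theta(N^2(m/N)^{\alpha+1})$, and the two terms balance at $m=\Theta(N^{2\alpha/(2\alpha+1)})$. Longer tails have $\gamma_m=O(N^{-2})$. Apply Thms. 1 and 3. ∎

### 6.2 Optimizing the schedule for the final gradient

Switching from an accelerated method to GM is Nesterov's idea [13]. The following theorem shows that no schedule improves asymptotically on an abrupt switch. Its upper bound is a routine sharpening of the one in [9] (compare the tight GM bound in [10]). The new part is the lower bound.

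**Theorem 6.** *Uniformly in $d$, the infimum of $\mathcal B_d$ over all schedules is*
$$\Big(\frac{3\sqrt3}{2}+o(1)\Big)N^{-3/2}.$$
*OGM-$m$ with $m=\lfloor2N/3\rfloor$ attains this value asymptotically.*

*Proof.* OGM-$m$ has $T_m\ge\theta_{m-1}^2\ge(m+1)^2/4$. So (3.3) and Lemma 1 give $\|g_N\|\le1/((m+1)\sqrt{N-m})$, which proves the upper bound.

Now take any schedule. If $T+N+1\le N^{3/2}/3$, then (4.3) gives $\mathcal B_1\ge3N^{-3/2}$. Otherwise Thm. 1 gives $\mathcal B_1\ge(1-o(1))\Gamma$, and it remains to bound $\Gamma$.

Put $B_0=(N/3)^{3/2}$ and let $m$ be the first index with $U_m\ge B_0$. For large $N$ it exists and satisfies $m\le N$. The inequality $T_k-\sqrt{T_k}\le T_{k-1}$ implies $T_k\le\theta_k^2$ by induction. Hence $U_m=B_0+O(N)$, and
$$S_m\le m\,(T_{N-m}+U_m)\le\tfrac14m(N-m)^2+o(N^3)\le(1+o(1))B_0^2 .$$
Therefore $\Gamma\ge\gamma_m\ge(1-o(1))/(2B_0)$. ∎

## 7 Discussion

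### 7.1 Summary of the analytical bounds

Table 1 compares the two gradient criteria. OGM-OG has the best bound for the smallest gradient, but OGM-$m$ beats it by a factor of order $N^{1/6}$ at the last iterate.

| Method | Smallest gradient, bound in [9] | Final gradient, bound in [9] | Final gradient, worst case |
|---|---|---|---|
| OGM-OG | $\sqrt6\,N^{-3/2}$ | $O(N^{-1})$ | $\Theta(N^{-4/3})$, and $\frac43N^{-4/3}$ if $d=1$ |
| OGM-$m$, $m=\lfloor2N/3\rfloor$ | $\frac{3\sqrt6}2N^{-3/2}$ | $\frac{3\sqrt6}2N^{-3/2}$ | $\frac{3\sqrt3}2N^{-3/2}$, optimal in the family |

*Table 1. Asymptotic gradient bounds for $L=R=1$.*

### 7.2 Comparison with tight numerical bounds

Table 2 compares (6.1) with the large-dimensional PEP values in [9, Table 4]. These horizons are too short for the hypothesis of Thm. 1, yet the values agree to within 3%. Thm. 5 also explains the empirical exponent $1.3$ reported there.

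| $N$ | 10 | 20 | 30 | 40 | 50 |
|---|---|---|---|---|---|
| $1/\Gamma$ | 18.6 | 43.2 | 72.2 | 104.6 | 139.8 |
| $1/\mathcal B_d$ for $d\ge N+2$, from [9] | 18.9 | 44.4 | 74.1 | 107.0 | 142.6 |

*Table 2. Reciprocal final gradient of OGM-OG.*

## 8 Conclusion

The tail maximum $\Gamma$ determines the worst-case final gradient of every accelerated GOGM, up to a constant in each fixed dimension and up to a sharp factor $\sqrt{\log N}$ in general. It gives the rate $N^{-4/3}$ for OGM-OG and identifies OGM-$m$ as an asymptotically best member of the family. By passing to the Moreau envelope, the same bounds hold for the last residual of the corresponding accelerated proximal point methods of Güler's type [6].

Two constants remain undetermined. The leading constant of OGM-OG for $d\ge2$ is only shown to lie between $4/3$ and $2.57$. The constant $C_d$ from Appendix A is doubly exponential in $d$, and we do not know its true growth.

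## Appendix A. Proof of Thm. 2

Take $M$ from Lemma 4. If $M<32$, then (3.7) gives $\|g_N\|\le23\Gamma$. So assume $M\ge32$, which implies $1/(TM)\le32\Gamma^2$.

**Comparison with GM.** Apply Lemma 1 to $\ell$ steps of GM started at an arbitrary point $x$. For $t_i=1/2$ we have $4\sum_{i<\ell}(T_i-t_i^2)=\ell^2$, and the gradient norms are nonincreasing. With $w'=P^{\ell-1}x$ we get, for every $w$,
$$2\ell\big(\varphi(w')-\varphi(w)\big)+\|Pw'-Pw\|^2+\ell^2\|\nabla f(w')\|^2\le\|x-Pw\|^2. \tag{A.1}$$

Choose $J$ with $2^J\le M<2^{J+1}$. For $0\le j\le J$ put $n_j=N+1-2^{J-j}$. Let $\ell_j=n_{j+1}-n_j$ for $j<J$, and $\ell_J=1$. Define
$$w_j=P^{\ell_j-1}x_{n_j},\qquad u_j=Pw_j,\qquad q_j=\nabla f(w_j),\qquad \varphi_j=\varphi(w_j).$$
Then $q_J=g_N$. Write $\mu_j=\ell_{j+1}$ and $\delta=32\Gamma$, and note that $\mu_{j+r}\le2^{1-r}\mu_j$.

By nonexpansiveness of $P$, (3.6) and (5.1),
$$\|x_{n_{j+1}}-u_j\|\le\sum_{n_j<i\le n_{j+1}}\|p_i\|\le8\Gamma\,2^{J-j}\le\delta\mu_j .$$
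So (A.1) with $x=x_{n_{j+1}}$, $w=w_j$ and $\ell=\mu_j$ yields
$$2\mu_j(\varphi_{j+1}-\varphi_j)+\|u_{j+1}-u_j\|^2+\mu_j^2\|q_{j+1}\|^2\le\mu_j^2\delta^2. \tag{A.2}$$
Insert $\varphi_{j+1}-\varphi_j\ge\langle q_j,u_{j+1}-u_j\rangle$ and complete the square:
$$\Big\|\frac{u_{j+1}-u_j}{\mu_j}+q_j\Big\|^2+\|q_{j+1}\|^2\le\|q_j\|^2+\delta^2. \tag{A.3}$$
This is a discrete counterpart of the regularizing estimate for convex gradient flows [1, 3].

Since $\ell_0-1\ge M/8$ and $\varphi(x_{n_0})\le1/(2T)$, inequality (3.3) gives $\|q_0\|^2\le4/(TM)\le\delta^2$. Summing (A.3) proves $\|g_N\|^2\le(J+1)\delta^2$, which is the logarithmic bound.

**Fixed dimension.** We show that each large increase of $\|q_j\|$ uses up a new direction. Divide $u_j$ and $q_j$ by $\delta$, and $\varphi_j$ by $\delta^2$, so that $\delta=1$. Put $Y_j=u_j-u_J$.

For a level $\Lambda$ with $2\le\Lambda<\|q_J\|$, let $j=j(\Lambda)<J$ be the last index with $\|q_j\|\le\Lambda$. By (A.3), $\|q_{j+r}\|\le\Lambda+r$ and $\|u_{i+1}-u_i\|\le\mu_i(2\|q_i\|+1)$. Hence
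$$\|Y_j\|\le\mu_j\sum_{r\ge0}2^{1-r}(2\Lambda+2r+1)\le14\Lambda\mu_j. \tag{A.4}$$
All later $q_i$ have norm above $\Lambda$, so by (A.2) every later step decreases $\varphi_i$. Together with (3.1), this gives
$$\langle q_j,Y_j\rangle\ge\varphi_j-\varphi_J\ge\tfrac12\mu_j(\Lambda^2-1)\ge\tfrac38\Lambda^2\mu_j. \tag{A.5}$$

Take a second level with $160\Lambda\le\Lambda'<\|q_J\|$, and let $j'=j(\Lambda')$. By (A.3), $\Lambda'^2<\Lambda^2+j'+1-j$. So $j'-j\ge\Lambda'^2/2$, and therefore $\Lambda'^2\mu_{j'}\le\mu_j$. Monotonicity (3.2) and (A.4) now give
$$\langle q_{j'},Y_j\rangle\le\langle q_j,Y_j\rangle+\langle q_{j'}-q_j,Y_{j'}\rangle\le14\Lambda^2\mu_j+21\Lambda'^2\mu_{j'}\le20\Lambda^2\mu_j .$$
Combining this with (A.5), we obtain
$$\Big\langle \frac{q_j}{\Lambda}-\frac{q_{j'}}{\Lambda'},\,Y_j\Big\rangle\ge\frac{\Lambda\mu_j}4 .$$
By (A.4), the vectors $q_j/\Lambda$ and $q_{j'}/\Lambda'$ are at least $1/56$ apart.

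Thus the levels $160,160^2,\dots$ below $\|q_J\|$ produce points of the unit ball that are pairwise at least $1/56$ apart. A volume comparison allows at most $113^d$ such points. So $\|q_J\|\le160^{113^d+1}$, and we may take $C_d=32\cdot160^{113^d+1}$. ∎

## Appendix B. Proof of Thm. 3

As in Appendix A, assume $M\ge32$. Let $I$ be the set of the last $\lfloor M/2\rfloor$ indices. Monotonicity and (5.1) give $\tau_i\le8\Gamma$ on $I$. Hence $t_i^2/T_i\le64\Gamma^2T\le4/M\le1/2$ on $I$, and Lemma 1 yields
$$\sum_{i\in I}\|g_i\|^2\le\frac1T,\qquad \sum_{i\in I}\|g_i\|\le\sqrt{M/T}.$$
In particular, some $n\in I$ has $\|g_n\|=O(\Gamma)$.

On $I$ we have $t_i\le8\Gamma T$, so (3.6) gives
$$\sum_{i\in I}\|v_{i+1}-v_i\|\le\frac{4U_M}T+(1+16\Gamma T)\sqrt{M/T}\le6 .$$
Since $\tau_i$ is nonincreasing and $\|v_i\|\le2$,
$$\sum_{i=n}^{N-1}\|p_{i+1}-p_i\|\le2\tau_n+6\tau_n\le64\Gamma .$$

We have $Px_{i+1}-Px_i=p_{i+1}-g_{i+1}$ and $x_{i+1}-x_i=p_{i+1}-g_i$. Nonexpansiveness of $P$ therefore gives
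$$\|p_{i+1}-g_{i+1}\|\le\|p_i-g_i\|+\|p_{i+1}-p_i\|.$$
Summing from $n$ to $N-1$ proves $\|g_N\|\le\|g_n\|+\|p_n\|+\|p_N\|+64\Gamma=O(\Gamma)$. ∎

## Appendix C. Proof of Thm. 4

**The schedule.** Let $\varepsilon=N^{-3/2}$. Let $k$ be the largest integer with $\sum_{j=0}^{3k}1000^j\le\sqrt N$, so that $k=\Theta(\log N)$. Divide the last indices into consecutive blocks $I_0,\dots,I_{3k}$ with $|I_j|=1000^{3k-j}$, ending with $I_{3k}=\{N\}$.

Put $c_j=32$ if $j\equiv1\pmod3$, and $c_j=16$ otherwise. Take $t_i=\theta_i$ for $i\le N/2$. For $i>N/2$ prescribe the ratio $\tau_i$, which determines $t_i$: let $\tau_i=c_j\varepsilon$ on $I_j$, and $\tau_i=16\varepsilon$ before $I_0$.

For $i>N/2$ we then have $T_i\sim N^2/16$ and $t_i=O(\sqrt N)$, so this is an accelerated schedule. A tail inside the second half has $\gamma_m\le\sum t_i/\sum T_i\le32\varepsilon$. A longer tail has $S_m=\Omega(N^3)$, so $\gamma_m\le1/(2\sqrt{S_m})=O(\varepsilon)$. Since $\gamma_1=16\varepsilon$, we get $\Gamma=\Theta(\varepsilon)$.

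**The gradients.** Let $e,e_0,\dots,e_k,e'_1,\dots,e'_k$ be an orthonormal basis of $\mathbb R^{2k+2}$. Put $w_l=e_0+\dots+e_{l-2}$, with $w_1=0$. Define $a_{-1}=0$, $a_0=8e+4e_0$, and for $1\le l\le k$,
$$\begin{aligned}
a_{3l-2}&=w_l+3e_{l-1}+32e,\\
a_{3l-1}&=w_l+2e_{l-1}+24e+8e'_l,\\
a_{3l}&=w_l+e_{l-1}+16e+4e'_l+4e_l.
\end{aligned}$$
For $j\ge0$ let $b_j=c_je-a_j$ and $D(j,j')=\langle a_{j'}-a_j,b_j\rangle$. Direct computation gives the following values.

| $j$ | $D(j,j-1)$ | $D(j,j')$ for $j'>j$ |
|---|---|---|
| $0$ | $-48$ | $8(\langle a_{j'},e\rangle-8)+4(4-\langle a_{j'},e_0\rangle)\ge64$ |
| $3l-2$ | $-3$ | $3(3-\langle a_{j'},e_{l-1}\rangle)\ge3$ |
| $3l-1$ | $-2$ | $2+8(32-\langle a_{j'},e+e'_l\rangle)\ge2$ |
| $3l$ | $-1$ | $16+4(4-\langle a_{j'},e_l\rangle)\ge20$ |

Also $\|a_j-a_{j-1}\|_1\le25$ and $\|b_j\|_\infty\le8$, so $|D(j,j')|\le200|j-j'|$.

Let $n$ be the first index of $I_0$. For $i<n$ use Lemma 3 along the direction $e$. This gives $x_0=-e$, $s=O(N^{-2})$, $y_n=0$ and $v_n=(1-O(1/N))e$. For $i\in I_j$ prescribe $g_i=\varepsilon a_j$.

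The recursion for $v_i$ in (3.6) holds for prescribed gradients too. As long as $\|v_i\|\le2$, each step changes $v_i$ by $O(\sqrt k/N)$. There are at most $\sqrt N$ steps, so $\|v_i-e\|=O(\sqrt{k/N})$ for all $i\ge n$. Since $y_{i+1}-y_i=\tau_iv_i-g_i$, we obtain, uniformly in $i\in I_j$, $j$ and $j'$,
$$\langle\varepsilon a_{j'}-g_i,\;y_{i+1}-y_i\rangle=\varepsilon^2\big(D(j,j')+o(1)\big). \tag{C.1}$$

**The function.** Define values by $h_n=0$ and $h_{i+1}=h_i+\langle g_i,y_{i+1}-y_i\rangle$. For $j\ge0$ let $\lambda_j$ be the affine function with gradient $\varepsilon a_j$ that equals $h_i$ at $y_i$ and $h_{i+1}$ at $y_{i+1}$ for all $i\in I_j$. Put $\lambda_{-1}=0$ and $\lambda'(y)=-s\langle e,y\rangle$. Let $H$ be the maximum of all these affine functions.

We claim that $\lambda_j(y_i)\le h_i$ for all $j\ge-1$ and $n\le i\le N+1$. The increments of the sequence $i\mapsto\lambda_j(y_i)-h_i$ are given by (C.1).

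- Before $I_j$ the sequence increases, by the last column of the table, and on $I_j$ it is zero.
- During $I_{j+1}$ it falls by at least $\varepsilon^2/2$ per step.
- During $I_{j+r}$ with $r\ge2$ it rises by at most $201r\varepsilon^2$ per step.

The total rise after $I_{j+1}$ is at most
$$201\,\varepsilon^2|I_{j+1}|\sum_{r\ge2}r\,1000^{1-r}<\tfrac12\varepsilon^2|I_{j+1}| ,$$
which proves the claim. The argument for $\lambda_{-1}$ also applies to $\lambda'$, because $\lambda'(y_n)=0$ and $s/\varepsilon=O(N^{-1/2})$ changes only the $o(1)$ term in (C.1).

In particular $\lambda_j(0)\le0$ for all $j$. The points $y_1,\dots,y_n$ are nonpositive multiples of $e$, and $\langle a_j,e\rangle\ge0$. So $\lambda_j\le0\le\lambda'$ at these points.

It follows that $g_i\in\partial H(y_{i+1})$ for every $i$, and that $H\ge0=H(0)$. Lemma 2 applies, and $\|g_N\|=\varepsilon\|a_{3k}\|\ge\varepsilon\sqrt k$. ∎
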